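\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\hat f}
\newcommand{\Ca}{C_{\alpha}}
\newcommand{\x}[1]{x^{(#1)}}
\newcommand{\s}[1]{s^{(#1)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Iteration Complexity of DCA for Prediction Functions of Gaussian RBF Support Vector Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kakimoto, Omae and Takahashi applied the difference of convex functions algorithm (DCA) to the prediction function of Support Vector Regression with the Gaussian kernel (RBF-SVR), and obtained closed-form curvature bounds $\mu$ and $L$.
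Their descent inequality, like the tight general theory of DCA, gives $O(\delta^{-2})$ iterations to bring the criticality residual below $L\delta$.
We determine the true worst-case order.
On every compact convex semialgebraic subset of $\R^d$ with nonempty interior, and on every planar convex body, it is
\[
\Theta\Bigl(\frac1\delta\Bigl(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Bigr)^{d-1}\Bigr).
\]
The upper bound is nonasymptotic and counts all iterates of the infinite run whose residual exceeds $L\delta$.
It is independent of the training data, the number of support vectors and the initial point, and it remains valid when $\mu=0$.
The lower bound is attained by trained SVR models.
We also show that the upper bound fails for general convex sets in every dimension $d\ge3$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
When a regression model replaces an objective that is costly to evaluate, one would like to know beforehand how much work its minimization will take.
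For RBF-SVR, the prediction function $\f$ is a signed sum of Gaussians.
It is nonconvex, and its critical points can be arbitrarily degenerate.
A guarantee that is available in advance must therefore hold uniformly over the models that training can produce.

Kakimoto, Omae and Takahashi~\cite{KOT} write $\f=G-H$ and prove that both Hessians lie between $\mu I$ and $LI$, where
\begin{equation}\label{eq:muL}
\mu=\Ca(\rho-\rho_{\min}),\qquad L=\Ca(\rho+\gamma),\qquad \rho_{\min}=2\gamma e^{-3/2}.
\end{equation}
Here $\Ca$ is the $\ell^1$ norm of the dual coefficients, $\gamma$ is the kernel parameter, and $\rho$ is the decomposition parameter.
For $\rho>\rho_{\min}$ they deduce that DCA on a compact convex set $\Omega$ satisfies
\begin{equation}\label{eq:KOT}
\f(\x{t-1})-\f(\x t)\ge\mu\|\x t-\x{t-1}\|^2
\end{equation}
and that its accumulation points are critical.
Both constants in \eqref{eq:muL} are attained by models with two support vectors.
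The resulting convergence guarantee, however, is far from sharp.
It allows order $\delta^{-2}$ steps of length greater than $\delta$, and it degenerates as $\rho\to\rho_{\min}$, which is the regime of the experiments in~\cite{KOT}.

We make three contributions. Write
\[
\ell(\delta)=\frac{\log(1/\delta)}{\log\log(1/\delta)}.
\]
First, if $\Omega$ is semialgebraic (for example a box, a polytope or an ellipsoid), or if $d\le2$, we prove that only $O(\delta^{-1}\ell(\delta)^{d-1})$ iterates have criticality residual greater than $L\delta$ (Theorem~\ref{thm:upper}).
The bound depends only on $\delta$, $\gamma$ and $\Omega$, so it is known before training, and it holds for every $\rho\ge\rho_{\min}$.
Second, we construct training sets on which this order is attained, including both logarithmic factors, in every dimension (Theorem~\ref{thm:lower}).
This also determines the worst-case stopping time of the algorithm in~\cite{KOT} (Corollary~\ref{cor:sharp}).
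Third, we show that the hypothesis on $\Omega$ cannot be dropped when $d\ge3$ (Proposition~\ref{prop:wild}).
Section~\ref{sec:related} compares these results with earlier ones and identifies the ideas that we borrow.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{sec:related}
The descent and criticality theory of DCA is due to Pham Dinh and Le Thi~\cite{PL}.
Abbaszadehpeivasti, de Klerk and Zamani~\cite{AKZ} obtained tight worst-case rates in terms of curvature bounds, and Rotaru, Patrinos and Glineur~\cite{RPG} refined them.
Gratton and Toint~\cite{GT} recently gave short proofs and a simple example of slow convergence.
In all of these results the exponent of $1/\delta$ is $2$, which is optimal for the classes considered there.
To our knowledge, no smaller exponent was known to hold uniformly over RBF-SVR models.

A second line of work uses the Kurdyka--\L ojasiewicz inequality to prove that the iterates have finite length.
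See Attouch, Bolte and Svaiter~\cite{ABS} for descent methods, Le Thi, Huynh and Pham Dinh~\cite{LHP} for DCA, and Josz~\cite{Josz} for bounds on gradient descent that are uniform in the initial point.
For one fixed model on a semialgebraic set, with $\mu>0$, this theory gives $o(1/\delta)$ iterations.
Its constants depend on the singularities of that model.
Theorem~\ref{thm:lower} shows that for $d\ge2$ not even $O(1/\delta)$ holds uniformly over models.

The work closest to ours in method is that of D'Acunto and Kurdyka~\cite{DK}.
They compare continuous gradient trajectories with the \emph{talweg}, the curve on which the gradient norm is least within each level set; see also~\cite{BDLM}.
For a polynomial of degree $k$ on a ball they obtain length $O(k^{d-1})$ and a quantitative Sard theorem.
Proposition~\ref{prop:talweg} adapts their argument to the graph of a normal cone.
The use of Taylor polynomials to control nearly critical values goes back to Yomdin~\cite{Yomdin}.
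We connect these tools to the discrete iterates by interpolating between consecutive DCA subproblems, which requires neither small steps nor strong convexity.

Our lower bounds use a trigonometric variant of Nesterov's Chebyshev--Rosenbrock function, whose long piecewise linear descent paths were studied by Jarre~\cite{Jarre}.
We keep the dimension fixed and let the frequency grow.
The additional task is to realize this function by a trained model with sufficiently small coefficients.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\subsection{Trained Models and Their Prediction Functions}
Let $(x_i,y_i)\in\R^d\times\R$, $1\le i\le n$, be training samples, let $C,\varepsilon,\gamma>0$, and put $\phi_i(x)=e^{-\gamma\|x-x_i\|^2}$.
In the variables $c_i=\alpha_i-\alpha_i^*$, the dual problem of SVR~\cite{SS} is
\begin{equation}\label{eq:dual}
\min_c\ \frac12\sum_{i,j}c_ic_j\phi_j(x_i)-\sum_iy_ic_i+\varepsilon\sum_i|c_i|
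\quad\text{s.t.}\quad\sum_ic_i=0,\quad|c_i|\le C.
\end{equation}
Up to an irrelevant constant, the prediction function is $\f=\sum_ic_i\phi_i$.
We assume $\Ca=\sum_i|c_i|>0$. The equality constraint gives $|\f|\le\Ca/2$.

\begin{lemma}[Realization by Training]\label{lem:realize}
Let the points $x_i$ be distinct, and let $0<|c_i|\le C$ and $\sum_ic_i=0$.
Then $c$ is the unique solution of \eqref{eq:dual} for suitable labels.
\end{lemma}
\begin{proof}
Take $y_i=\sum_jc_j\phi_j(x_i)+\varepsilon\sign c_i$.
The point $c$ is feasible and the gradient of the objective vanishes there.
The objective is strictly convex, since the Gaussian Gram matrix of distinct points is positive definite.
\end{proof}

\subsection{DC Decomposition and the DCA Subproblem}
Throughout, $\rho\ge\rho_{\min}$, and $\Omega\subset\R^d$ is compact and convex with diameter $D>0$.
We use the decomposition of~\cite{KOT},
\[
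G(x)=\frac{\Ca\rho}2\|x\|^2-\sum_{c_i<0}|c_i|\phi_i(x),\qquad
H(x)=\frac{\Ca\rho}2\|x\|^2-\sum_{c_i>0}c_i\phi_i(x).
\]
Each eigenvalue of $\nabla^2\phi_i(x)$ equals
\begin{equation}\label{eq:eig}
-2\gamma\phi_i(x)\quad\text{or}\quad2\gamma\phi_i(x)\bigl(2\gamma\|x-x_i\|^2-1\bigr),
\end{equation}
and so lies in $[-2\gamma,4\gamma e^{-3/2}]$.
The coefficients of each sign have total weight $\Ca/2$.
As in~\cite{KOT}, it follows that $\mu I\preceq\nabla^2G,\nabla^2H\preceq LI$.

Starting from $\x0\in\Omega$, DCA computes
\[
\s t=\nabla H(\x t),\qquad F^{(t)}(x)=G(x)-\langle\s t,x\rangle,\qquad
\x{t+1}=\argmin_{x\in\Omega}F^{(t)}(x).
\]
The minimizer is unique even if $\mu=0$.
Indeed, $G$ is analytic and grows quadratically, so it is not affine on any segment and is therefore strictly convex.
Subproblems are solved exactly, and the iteration runs indefinitely unless a stopping rule is mentioned.

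If $F^{(t)}(y)\le F^{(t)}(\x t)$, then
\begin{equation}\label{eq:basic}
\f(\x t)-\f(y)\ \ge\ H(y)-H(\x t)-\langle\s t,y-\x t\rangle\ \ge\ \frac1{2L}\|\nabla H(y)-\s t\|^2.
\end{equation}
The first inequality restates the hypothesis.
The second holds for every convex function on $\R^d$ with $L$-Lipschitz gradient~\cite[Thm.~2.1.5]{Nesterov}.

\subsection{Criticality Residual and Iteration Count}
Let $N_\Omega(x)$ be the normal cone of $\Omega$ at $x\in\Omega$.
For a smooth function $p$, the criticality residual is
\[
\kappa_p(x)=\dist\bigl(0,\nabla p(x)+N_\Omega(x)\bigr).
\]
We write $\kappa=\kappa_{\f}$. It vanishes exactly at the critical points and equals $\|\nabla\f\|$ in the interior of $\Omega$.
We study
\[
T(\delta)=\#\{t\ge1:\kappa(\x t)>L\delta\}.
\]
In particular, the residual is at most $L\delta$ at some iteration $t\le T(\delta)+1$.

For $t\ge1$, define $\omega_t\ge0$ by $\f(\x{t-1})-\f(\x t)=L\omega_t^2/2$.
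Optimality in the subproblem gives $\s{t-1}-\s t\in\nabla\f(\x t)+N_\Omega(\x t)$.
Together with \eqref{eq:basic}, this yields
\begin{equation}\label{eq:res}
\kappa(\x t)\le\|\s t-\s{t-1}\|\le L\min\{\omega_t,\|\x t-\x{t-1}\|\}.
\end{equation}
Since $|\f|\le\Ca/2$, we also have
\begin{equation}\label{eq:baseline}
\sum_{t\ge1}\omega_t^2\le\frac{2\Ca}L\le\frac2\gamma.
\end{equation}
This gives the standard estimate $T(\delta)\le2/(\gamma\delta^2)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the Iteration Count for RBF-SVR}
Our aim is to replace the squares in \eqref{eq:baseline} by first powers.
Section~\ref{sec:levels} shows that slow iterations pass through whole intervals of nearly critical values.
Section~\ref{sec:talweg} bounds the size of such intervals for a polynomial.
Section~\ref{sec:upper} combines the two estimates.
We write $a_+=\max\{a,0\}$, and $|I|$ for the length of an interval $I$.

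\subsection{Interpolation Between Consecutive Subproblems}\label{sec:levels}
\begin{lemma}[Residual at Intermediate Levels]\label{lem:levels}
Let $\eta>0$, and let $p$ be a polynomial with $|p-\f|\le L\eta^2/4$ and $\|\nabla p-\nabla\f\|\le L\eta$ on $\Omega$.
For $t\ge1$ put
\[
I_t=\{v:\f(\x{t+1})+L\eta^2/4<v<\f(\x t)-L\eta^2/4\}.
\]
Then each $v\in I_t$ equals $p(y)$ for some $y\in\Omega$ with $\kappa_p(y)\le L(\omega_t+\omega_{t+1}+\eta)$.
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$, let $y_\theta$ minimize $(1-\theta)F^{(t-1)}+\theta F^{(t)}$ over $\Omega$.
By uniqueness and compactness, $y_\theta$ is continuous in $\theta$. It runs from $\x t$ to $\x{t+1}$.
Since $\x t$ minimizes $F^{(t-1)}$,
\[
\theta\bigl(F^{(t)}(y_\theta)-F^{(t)}(\x t)\bigr)
\le(1-\theta)\bigl(F^{(t-1)}(\x t)-F^{(t-1)}(y_\theta)\bigr)\le0.
\]
Hence \eqref{eq:basic} applies to $y_\theta$.
Let $\theta_*$ be the least $\theta$ with $\f(y_\theta)=\f(\x{t+1})$.
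For $\theta\le\theta_*$ we have $\f(y_\theta)\ge\f(\x{t+1})$, and so $\|\nabla H(y_\theta)-\s t\|\le L\omega_{t+1}$.

The optimality condition for $y_\theta$ reads
\[
(1-\theta)(\s{t-1}-\s t)+\s t-\nabla H(y_\theta)\in\nabla\f(y_\theta)+N_\Omega(y_\theta).
\]
By \eqref{eq:res}, it follows that $\kappa_p(y_\theta)\le L(\omega_t+\omega_{t+1}+\eta)$ on $[0,\theta_*]$.
On this interval the continuous function $p(y_\theta)$ takes every value in $I_t$.
\end{proof}

\subsection{Geometric Structure of the Nearly Critical Values}\label{sec:talweg}
Call $\Omega$ \emph{admissible} if it is semialgebraic or if $d\le2$.
Besides Sard's theorem and elementary semialgebraic geometry~\cite{BCR}, we use three standard facts.
\begin{itemize}
\item[(S)] \emph{Stratification}~\cite{GV}; see also~\cite[Secs.~2.8, 3.3]{BCR}.
A semialgebraic set $S\subset\R^m$ is a finite union of semialgebraic manifolds $M$ of the following kind.
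If $\dim M=j$, then $M$ is relatively open in the zero set of $m-j$ polynomials whose gradients are linearly independent on $M$.
\item[(B)] \emph{Bihomogeneous B\'ezout bound}~\cite{MS}.
Consider $m_1+m_2$ polynomial equations in $(z,\lambda)\in\mathbb C^{m_1}\times\mathbb C^{m_2}$, the $i$th of degree at most $a_i$ in $z$ and $b_i$ in $\lambda$.
The number of nonsingular solutions is at most the coefficient of $X^{m_1}Y^{m_2}$ in $\prod_i(a_iX+b_iY)$.
\item[(A)] \emph{Area formula}.
For a locally Lipschitz real function $h$ on a one-dimensional manifold and a Borel subset $E$, we have $\int_E|dh|=\int_\R\#(E\cap h^{-1}(u))\,du$.
\end{itemize}

\begin{proposition}[Constrained Talweg Bound]\label{prop:talweg}
For each admissible $\Omega$ there is a constant $A_\Omega$ with the following property.
Let $p$ be a polynomial of degree at most $k$, where $k\ge1$.
Let $I_1,\dots,I_m$ be disjoint intervals, and let $w_1,\dots,w_m>0$.
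Suppose that each $v\in I_t$ equals $p(x)$ for some $x\in\Omega$ with $\kappa_p(x)\le w_t$. Then
\[
\sum_{t=1}^m\frac{|I_t|}{w_t}\le A_\Omega k^{d-1}.
\]
One can take $A_\Omega=d\,40^dD$ for a box, and $A_\Omega=20D$ for a planar convex body.
\end{proposition}
\begin{proof}
Suppose first that $\Omega$ is semialgebraic. The set
\[
\mathcal N=\{z=(x,\nu):x\in\Omega,\ \nu\in N_\Omega(x)\}\subset\R^{2d}
\]
is closed and semialgebraic.
It has dimension $d$, because $(x,\nu)\mapsto x+\nu$ maps it bijectively onto $\R^d$.
By (S), it is a union of $J$ manifolds $M$, each of some dimension $j\le d$ and with defining polynomials $g_1,\dots,g_{2d-j}$ of degree at most $b$.
The numbers $J$ and $b$ depend only on $\Omega$.

Regard $p$ as a function of $z$, and put $q(z)=\|\nabla_xp(x)+\nu\|^2$.
For each $M$ with $j\ge1$, define
\[
\Psi_M(z,\lambda)=\nabla_zq(z)-\lambda_0\nabla_zp(z)-\sum_{i=1}^{2d-j}\lambda_i\nabla_zg_i(z).
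\]
This maps the $(2d+1)$-dimensional manifold $M\times\R^{2d-j+1}$ into $\R^{2d}$.
By Sard's theorem, there are arbitrarily small $a\in\R^{2d}$ that are regular values of all these maps.
For such $a$, each $\Gamma_M=\Psi_M^{-1}(a)$ is a one-dimensional manifold, possibly empty.

\emph{Step 1: the curves have short projections to $\Omega$.}
Fix a coordinate vector $e_l$ of $\R^d$.
Almost every $u\in\R$ is a regular value of $\langle e_l,x\rangle$ on $\Gamma_M$.
For such $u$, the points of $\Gamma_M$ with $\langle e_l,x\rangle=u$ are nonsingular solutions of the square system
\[
\Psi_M(z,\lambda)=a,\qquad g_1(z)=\dots=g_{2d-j}(z)=0,\qquad\langle e_l,x\rangle=u.
\]
The first $2d$ equations have degree at most $2bk$ in $z$ and at most $1$ in $\lambda$.
Applying (B) with the product $(2bkX+Y)^{2d}(bX)^{2d-j}X$, we see that the number of these points is at most
\begin{equation}\label{eq:bezout}
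\binom{2d}{j-1}(2bk)^{j-1}b^{2d-j}\le8^db^{2d}k^{d-1}.
\end{equation}
Each coordinate of $x$ ranges over an interval of length at most $D$. Thus (A) gives
\begin{equation}\label{eq:length}
\sum_M\int_{\Gamma_M}\|dx\|\le A_\Omega k^{d-1},\qquad A_\Omega=J\,d\,8^db^{2d}D.
\end{equation}

\emph{Step 2: the curves meet almost every level at a point with small residual.}
For $v\in I_t$, let $z_v$ minimize $q(z)-\langle a,z\rangle$ on $\mathcal N\cap\{p=v\}$.
A minimizer exists, because $\|z\|\le B+\sqrt{q(z)}$ on $\mathcal N$ with $B=\max_\Omega(\|x\|+\|\nabla_xp\|)$.
Comparison with the point supplied by the hypothesis gives
\[
q(z_v)\le w_t^2+\|a\|\bigl(2B+w_t+\sqrt{q(z_v)}\bigr).
\]
Given $\tau>1$, we can therefore choose $a$ so small that $\sqrt{q(z_v)}\le\tau w_t$ for all $t$ and all $v\in I_t$.

Discard the critical values of the restrictions $p|_M$, including all values on zero-dimensional pieces. They form a null set.
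For any remaining $v$, take $M$ containing $z_v$.
The gradients of $p,g_1,\dots,g_{2d-j}$ are independent at $z_v$.
Lagrange's rule then provides $\lambda$ with $(z_v,\lambda)\in\Gamma_M$.
Consequently, the images under $p$ of the sets
\[
E_{M,t}=\{(z,\lambda)\in\Gamma_M:p(z)\in I_t,\ \sqrt{q(z)}\le\tau w_t\}
\]
cover almost all of $I_t$.

\emph{Step 3: integration.}
A normal vector to $\Omega$ at $x$ is orthogonal to the velocity of any curve in $\Omega$ passing through $x$.
Along $\Gamma_M$ we therefore have
\[
|dp|=|\langle\nabla_xp+\nu,dx\rangle|\le\sqrt q\,\|dx\|.
\]
By (A) and Step 2, $|I_t|\le\tau w_t\sum_M\int_{E_{M,t}}\|dx\|$.
For fixed $M$, the sets $E_{M,t}$ are disjoint.
Divide by $w_t$, sum over $t$, apply \eqref{eq:length}, and let $\tau\to1$.
This proves the semialgebraic case.
For a box, $\mathcal N$ is a product of $d$ polygonal lines, each made of at most two vertices and three open edges.
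Hence $J\le5^d$ and $b=1$.

If $d\le2$ and $\Omega$ is not a planar convex body, then it is a segment and is already covered.
For a planar convex body, use the single piece $M=\operatorname{int}\Omega\times\{0\}$, with $j=2$ and $b=1$.
The left side of \eqref{eq:bezout} is $8k$, so $\int_{\Gamma_M}\|dx\|\le16Dk$.
If $z_v=(x_v,\nu_v)\notin M$, then $x_v\in\partial\Omega$ and $\kappa_p(x_v)\le\tau w_t$.
The boundary is a closed curve of length at most $\pi D$, and $|dp|\le\kappa_p\|dx\|$ almost everywhere along its arclength parametrization.
We include it as one more curve in Step 3, with the sets $\{x\in\partial\Omega:p(x)\in I_t,\ \kappa_p(x)\le\tau w_t\}$.
The total length is at most $16Dk+\pi D\le20Dk$.
\end{proof}

\subsection{Uniform Convergence Guarantee}\label{sec:upper}
For $0<\delta\le D$, define
\begin{equation}\label{eq:k}
k(\delta)=\min\Bigl\{k\ge2:\frac{(2\gamma D^2)^{k-1}}{(k-1)!}\le\Bigl(\frac\delta{6D}\Bigr)^4\Bigr\}.
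\end{equation}
By Stirling's formula, $k(\delta)\sim4\ell(\delta)$ as $\delta\to0$.

\begin{theorem}[Upper Bound on the Iteration Count]\label{thm:upper}
Let $\Omega$ be admissible and $\rho\ge\rho_{\min}$.
For every RBF-SVR model, every $\x0\in\Omega$ and every $0<\delta\le D$,
\begin{equation}\label{eq:main}
\sum_{t\ge1}(\omega_t-\delta)_+\le4A_\Omega k(\delta)^{d-1}+3\gamma^{-1/2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:count}
T(\delta)\le\#\{t\ge1:\omega_t>\delta\}\le\overline T(\delta):=\frac{8A_\Omega k(\delta/2)^{d-1}+6\gamma^{-1/2}}\delta.
\end{equation}
\end{theorem}
\begin{proof}
Put $\eta=\delta/3$ and $k=k(\delta)$.
By Lemma~\ref{lem:taylor}, some polynomial of degree at most $k$ satisfies the hypotheses of Lemma~\ref{lem:levels}.
The intervals $I_t$ of that lemma are disjoint, and $|I_t|=\frac L2(\omega_{t+1}^2-\eta^2)_+$.
Proposition~\ref{prop:talweg} gives, for every $m$,
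\begin{equation}\label{eq:sum}
\sum_{t=1}^m\frac{(\omega_{t+1}^2-\eta^2)_+}{\omega_t+\omega_{t+1}+\eta}\le2A_\Omega k^{d-1}.
\end{equation}

Let $b_t=(\omega_t-3\eta)_+$. We claim that the $t$th summand is at least $(3b_{t+1}-b_t)/4$.
This is clear if $b_{t+1}=0$.
Otherwise, the numerator is at least $u^2$ with $u=\omega_{t+1}-\eta=b_{t+1}+2\eta$, and the denominator is at most $w=b_t+b_{t+1}+7\eta$.
The claim follows from $u^2/w\ge u-w/4$.

Substituting the claim into \eqref{eq:sum}, we obtain
\[
\frac12\sum_{t=1}^{m+1}b_t-\frac34b_1\le2A_\Omega k^{d-1}.
\]
Since $b_1\le\sqrt{2/\gamma}$ by \eqref{eq:baseline}, letting $m\to\infty$ proves \eqref{eq:main}.
Now apply \eqref{eq:main} with $\delta/2$.
Each index with $\omega_t>\delta$ contributes more than $\delta/2$, which together with \eqref{eq:res} proves \eqref{eq:count}.
\end{proof}

The algorithm of~\cite{KOT} stops at the first $t\ge1$ for which
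\begin{equation}\label{eq:stop}
\|\x t-\x{t-1}\|\le\varepsilon_x\quad\text{and}\quad|\f(\x t)-\f(\x{t-1})|\le\varepsilon_f.
\end{equation}

\begin{corollary}[Stopping Time of DCA]\label{cor:stop}
Let $\Omega$ be admissible and $\rho>\rho_{\min}$.
Then \eqref{eq:stop} is met within $1+\overline T(\delta)$ iterations, where
$\delta=\min\{D,\sqrt{2\mu/L}\,\varepsilon_x,\sqrt{2\varepsilon_f/L}\}$.
\end{corollary}
\begin{proof}
Some $t\le1+\overline T(\delta)$ has $\omega_t\le\delta$.
The decrease of $\f$ at that iteration is at most $\min\{\mu\varepsilon_x^2,\varepsilon_f\}$. Apply \eqref{eq:KOT}.
\end{proof}

Inequality \eqref{eq:KOT} alone gives $1+\Ca/\min\{\mu\varepsilon_x^2,\varepsilon_f\}$ iterations.
Up to constants and the logarithmic factor, Corollary~\ref{cor:stop} replaces this number by its square root.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Verification of Sharpness}
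We now show that neither the order nor the hypothesis on $\Omega$ in Theorem~\ref{thm:upper} is an artifact of the proof.
Both constructions force DCA to follow a long valley along which the objective decreases very little.

\subsection{Settings}
The \emph{DCA path} is the polygonal path through $\x0,\x1,\dots$. It lies in $\Omega$.

\begin{lemma}[Cost of a Long Path]\label{lem:escape}
We have $\f\le\f(\x0)$ on the DCA path.
Suppose that its part from $\x0$ to a point $y\in[\x{m-1},\x m]$ has length $\Lambda$, and that $\nabla^2H\succeq\Ca\rho I$ on this part. Then
\[
\f(\x0)-\f(y)\ge\frac{\Ca\rho\Lambda^2}{2m}.
\]
\end{lemma}
\begin{proof}
By convexity of $F^{(t)}$, inequality \eqref{eq:basic} applies to every point of $[\x t,\x{t+1}]$. This proves the first assertion.
By the first inequality in \eqref{eq:basic}, each of the $m$ segments, including the last partial one, lowers $\f$ by at least $\Ca\rho/2$ times its squared length.
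Sum and apply the Cauchy--Schwarz inequality.
\end{proof}

For an integer $j\ge1$ and an odd integer $k\ge1$, let $K=[-2,2]^j$ and
\[
U_k(u)=-u_1+12\sum_{i=1}^{j-1}\bigl(u_{i+1}-\sin(\pi ku_i)\bigr)^2,\qquad u\in\R^j.
\]
Then $U_k(0)=0$, and $U_k\ge-2$ on $K$.

\begin{lemma}[A Long Valley]\label{lem:valley}
We have $\|\nabla U_k\|\ge\frac12(\pi k)^{1-j}$ everywhere.
Every continuous path in $K\cap\{U_k\le1\}$ from $0$ to $\partial K$ has length at least $k^{j-1}$.
\end{lemma}
\begin{proof}
Define $V\in\R^j$ by $V_1=1$ and $V_{i+1}=\pi k\cos(\pi ku_i)V_i$.
Then $\langle\nabla U_k(u),V\rangle=-1$ and $\|V\|\le2(\pi k)^{j-1}$, which gives the gradient bound.

On $K\cap\{U_k\le1\}$ we have $|u_{i+1}-\sin(\pi ku_i)|\le\frac12$.
Hence the path can reach $\partial K$ only where $|u_1|=2$, and $u_1$ crosses $[\frac12,\frac32]$ or $[-\frac32,-\frac12]$.

Suppose that $u_i$ crosses an interval $[r-\frac12,r+\frac12]$ with $r\in\mathbb Z$, in either direction.
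It then visits in order the $k+1$ equally spaced points of that interval.
Since $k$ is odd, $\sin(\pi ku_i)$ alternates between $1$ and $-1$ at these points.
So $u_{i+1}$ crosses $[-\frac12,\frac12]$ during $k$ nonoverlapping subintervals of time.
By induction, $u_j$ makes $k^{j-1}$ nonoverlapping crossings of unit intervals.
\end{proof}

\subsection{Results and Discussion}
\subsubsection{The Exact Worst-Case Order}
\begin{theorem}[Lower Bound on the Iteration Count]\label{thm:lower}
Let $\Omega$ have nonempty interior, and let $\gamma>0$ and $\rho\ge\rho_{\min}$.
There are $c_*,\delta_0>0$, depending only on $\Omega,\gamma,\rho$, with the following property.
For every $0<\delta\le\delta_0$ and all prescribed $C,\varepsilon,\Ca>0$, there are a training set with inputs in $\Omega$ and an initial point such that the trained model has $\sum_i|c_i|=\Ca$ and
\[
\kappa(\x t)>L\delta,\qquad\|\x t-\x{t-1}\|>\delta
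\qquad\text{for all }1\le t\le c_*\delta^{-1}\ell(\delta)^{d-1}.
\]
\end{theorem}
\begin{proof}
Moving the origin changes $G$ and $H$ by the same affine function and does not affect DCA.
We may thus assume $0\in\operatorname{int}\Omega$.
Take $j=d$, and choose $a>0$ with $Q=aK\subset\operatorname{int}\Omega$ and $32\gamma da^2\le1$.
By \eqref{eq:eig}, every kernel centered in $Q$ is concave on $Q$.
Hence $\nabla^2H\succeq\Ca\rho I$ on $Q$ for every model whose inputs lie in $Q$.

Let $k$ be the largest odd integer with $k^{800k}\le1/\delta$, so that $k\sim\ell(\delta)/800$. Put
\[
\theta=4aL\delta(\pi k)^{d-1}.
\]
Take $g$ from Lemma~\ref{lem:approx} with $\sigma=\gamma a^2$.
Then $\theta g(x/a)$ is a combination of kernels with parameter $\gamma$ centered in $[0,a]^d$.
Its coefficients sum to zero. For small $\delta$, their absolute values sum to at most
\[
\theta k^{400k}\le4a\Ca(\rho+\gamma)\sqrt\delta\,(\pi k)^{d-1}<\Ca.
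\]
Add two cancelling terms centered at $0$ to raise this sum to exactly $\Ca$.
Split the terms until all coefficients have modulus at most $C$, and move the centers slightly within $Q$ to make them distinct.
These operations change the function by an arbitrarily small amount in $C^1(Q)$.
By Lemma~\ref{lem:realize}, the result is a trained model $\f$, and it satisfies
\begin{equation}\label{eq:close}
\|\theta^{-1}\f(a\,\cdot)-U_k\|_{C^1(K)}<e^{-k}.
\end{equation}
For large $k$, Lemma~\ref{lem:valley} now gives
\[
\kappa=\|\nabla\f\|>\frac\theta{4a}(\pi k)^{1-d}=L\delta\qquad\text{on }Q.
\]

Start at $\x0=0$. By \eqref{eq:res} and \eqref{eq:baseline}, the iterates cannot remain in $Q$ forever.
Let $y\in(\x{m-1},\x m]$ be the first point of the DCA path on $\partial Q$.
Up to $y$, Lemma~\ref{lem:escape} and \eqref{eq:close} give $U_k(x/a)\le2e^{-k}\le1$.
This part of the path therefore has length at least $ak^{d-1}$.
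Also $\f(0)-\f(y)\le3\theta$, by \eqref{eq:close} and $U_k\ge-2$.
Since $\Ca\rho/L\ge\rho_{\min}/(\rho_{\min}+\gamma)>1/4$, Lemma~\ref{lem:escape} yields
\[
m\ge\frac{\Ca\rho\,a^2k^{2d-2}}{6\theta}\ge\frac a{96\,\delta}\Bigl(\frac k\pi\Bigr)^{d-1}.
\]
All iterates with $t<m$ lie in $Q$ and have residual greater than $L\delta$.
The bound on the steps follows from \eqref{eq:res}.
\end{proof}

\begin{corollary}[Worst-Case Complexity of DCA for RBF-SVR]\label{cor:sharp}
Fix an admissible $\Omega$ with nonempty interior, numbers $C,\varepsilon,\gamma,\Ca>0$, and $\rho\ge\rho_{\min}$.
Taking the supremum over all trained models with these parameters and all initial points, we have
\[
\sup T(\delta)=\Theta\bigl(\delta^{-1}\ell(\delta)^{d-1}\bigr)\qquad(\delta\to0),
\]
with constants independent of $C$, $\varepsilon$ and $\Ca$.
The first $t\ge1$ with $\kappa(\x t)\le L\delta$ has the same worst-case order.
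If $\rho>\rho_{\min}$, so does the stopping time under \eqref{eq:stop} with $\varepsilon_x=\varepsilon_f=\delta$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper} and Corollary~\ref{cor:stop} with Theorem~\ref{thm:lower}.
\end{proof}

The experiments in~\cite{KOT} identify $\Ca\rho$ as a predictor of the iteration count.
Corollary~\ref{cor:sharp} gives a worst-case counterpart of that observation.
An absolute tolerance $\kappa\le\tau$ corresponds to $\delta=\tau/L$, and $\Ca\rho\le L\le4\Ca\rho$.
For fixed $\Omega,\gamma,\rho$, the worst-case count is therefore proportional to $\Ca\rho/\tau$, up to the factor $\ell(\tau/L)^{d-1}$, as $\Ca/\tau\to\infty$.
The extremal models depend on $\delta$ and involve strong cancellation, so the result does not describe typical running times.

\subsubsection{General Convex Feasible Regions}
\begin{proposition}[Failure Without Admissibility]\label{prop:wild}
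Let $d\ge3$, $\gamma>0$ and $\rho\ge\rho_{\min}$.
There are a fixed model with two support vectors and a fixed compact convex set $\Omega\subset\R^d$ for which
\[
\sup_{\x0\in\Omega}T(\delta)\ge\delta^{-2+2/d+o(1)}\qquad(\delta\to0).
\]
\end{proposition}
\begin{proof}
Write $x=(u,z)\in\R^{d-1}\times\R$, and use $U_k$ and $K$ with $j=d-1$.
Let $\f=C(\phi_1-\phi_2)$, with $x_1=(0,\frac12\gamma^{-1/2})$ and with $x_2$ far away on the same axis.
This is a trained model by Lemma~\ref{lem:realize}, and $\nabla\f(0)=(0,\beta)$ with $\beta>0$.
On a small closed cube $B$ centered at $0$, the Hessians of $\f$ and $\phi_1$ are negative definite and $\partial_z\f>0$.
In particular, $\nabla^2H\succeq\Ca\rho I$ on $B$.

Let $\chi$ be smooth, equal to $1$ on $K$, and supported in $[-3,3]^{d-1}$. Set
\[
k_r=3^r,\qquad\theta_r=r^{-7}k_r^{-2},\qquad
W(u)=\sum_{r\ge r_0}\theta_r\,(\chi U_{k_r})\bigl(r^3(u-e_1/r)\bigr).
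\]
The $r$th term has $C^2$ norm $O(1/r)$, and the supports are disjoint for large $r_0$.
Thus, for large $r_0$, the function $W$ is $C^2$ and $\f-W$ is concave on $B$. The set
\[
\Omega=\{(u,z)\in B:\f(u,z)-\f(0)\ge W(u)\}
\]
is then compact and convex.

Put $K_r=e_1/r+r^{-3}K$ and $Z_r=\{(u,z)\in\Omega:u\in K_r,\ \f(u,z)\le\f(0)\}$. On $Z_r$,
\begin{equation}\label{eq:Z}
-2\theta_r\le W\le\f-\f(0)\le0.
\end{equation}
Since $\partial_z\f>0$, the sets $Z_r$ shrink to the origin.
For large $r$, the normal cone at a point of $Z_r$ therefore lies in the line spanned by $\nabla\f-(\nabla W,0)$, and this vector tends uniformly to $(0,\beta)$.
The vectors $\nabla\f$ and $(\nabla W,0)$ are at the same distance from that line.
By Lemma~\ref{lem:valley}, on $Z_r$ we obtain
\[
\kappa\ge\tfrac12\|\nabla W\|\ge\tau_r:=\tfrac14\theta_rr^3(\pi k_r)^{2-d}=k_r^{-d+o(1)}.
\]

For large $r$, the implicit function theorem gives a point $\x0=(e_1/r,z)\in B$ with $\f(\x0)=\f(0)$.
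It lies in $Z_r$, because $W(e_1/r)=0$.
By Lemma~\ref{lem:escape}, the DCA path stays in $Z_r$ until $u$ first reaches $\partial K_r$.
This happens on some segment, say the $m$th, since $\kappa(\x t)\to0$.
By \eqref{eq:Z} and Lemma~\ref{lem:valley}, the length up to that point is at least $r^{-3}k_r^{d-2}$, while $\f$ decreases by at most $2\theta_r$. Hence
\[
m\ge\frac{\Ca\rho\,r^{-6}k_r^{2d-4}}{4\theta_r}=k_r^{2d-2+o(1)}.
\]
Given a small $\delta$, take the largest $r$ with $\tau_r>L\delta$.
Then $k_r=\delta^{-1/d+o(1)}$ and $T(\delta)\ge m-1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
On admissible feasible regions with nonempty interior, the worst-case iteration count of DCA for RBF-SVR has order exactly $\delta^{-1}\ell(\delta)^{d-1}$.
This improves the order $\delta^{-2}$ given by the descent inequality, with no change to the algorithm and no nondegeneracy assumption on the model.

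The result concerns fixed dimension.
Our constants grow exponentially with $d$, so the standard estimate can be smaller in high dimension or at low accuracy.
For arbitrary convex sets with $d\ge3$, we have shown only that the worst-case exponent lies between $2-2/d$ and $2$.
We leave its exact value open, as well as the effect of solving the subproblems inexactly.

\appendix
\section*{Appendix}
\section{Approximation of Gaussian sums by polynomials}
\begin{lemma}[Uniform Taylor Approximation]\label{lem:taylor}
Let $0<\delta\le D$, and let $p$ be the Taylor polynomial of $\f$ of degree $k=k(\delta)$ at a point of $\Omega$.
Then $|p-\f|\le L\delta^2/36$ and $\|\nabla p-\nabla\f\|\le L\delta/3$ on $\Omega$.
\end{lemma}
\begin{proof}
We have $\phi_i(x)=\mathbb E\cos(\sqrt{2\gamma}\langle Z,x-x_i\rangle)$ for a standard Gaussian vector $Z$.
The recursion $\mathbb E|Z_1|^{m+2}=(m+1)\mathbb E|Z_1|^m$ gives $\mathbb E|Z_1|^m\le\sqrt{m!}$.
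By H\"older's inequality, for unit vectors $v_1,\dots,v_m$,
\[
|\partial_{v_1}\cdots\partial_{v_m}\f|\le\Ca(2\gamma)^{m/2}\sqrt{m!}.
\]
Put $\beta=(2\gamma D^2)^{(k-1)/2}/\sqrt{(k-1)!}$.
Taylor's theorem with $m=k+1$ gives, on $\Omega$,
\[
|p-\f|\le\frac{2\Ca\gamma D^2\beta}{\sqrt{k(k+1)}}\le LD^2\beta,\qquad
\|\nabla p-\nabla\f\|\le2\Ca\gamma D\beta\sqrt{\frac{k+1}k}\le3LD\beta.
\]
By \eqref{eq:k}, $\beta\le\delta^2/(36D^2)$, and both estimates follow.
\end{proof}

\section{Approximation of the valley by Gaussian sums}
Here $K=[-2,2]^d$, and $\|g\|_{C^1(K)}=\max_K\max\{|g|,\|\nabla g\|\}$.

\begin{lemma}[Approximation with Balanced Coefficients]\label{lem:approx}
Fix $\sigma>0$, and put $\psi_z(u)=e^{-\sigma\|u-z\|^2}$.
For every sufficiently large odd $k$, there is a finite sum $g=\sum_ic_i\psi_{z_i}$ with $z_i\in[0,1]^d$ such that
\[
\sum_ic_i=0,\qquad\sum_i|c_i|\le k^{400k},\qquad\|g-U_k\|_{C^1(K)}<e^{-k}.
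\]
\end{lemma}
\begin{proof}
We call $\sum_i|c_i|$ the mass of a sum. Implied constants depend only on $d$ and $\sigma$.
Put $m=120k$, $h=2\sigma/m$ and $\zeta_h(s)=(e^{hs}-1)/h$.
For a multi-index $\beta$, define
\[
E_\beta(u)=e^{-\sigma\|u\|^2}\prod_{i=1}^d\zeta_h(u_i)^{\beta_i}.
\]
Expand the product and use the identity $e^{-\sigma\|u\|^2+h\langle r,u\rangle}=e^{\sigma\|r/m\|^2}\psi_{r/m}(u)$.
For $|\beta|\le m$, this expresses $E_\beta$ as a sum of Gaussians centered in $[0,1]^d$, of mass at most $e^\sigma(m/\sigma)^{|\beta|}$.
For large $k$, we have $|\zeta_h|\le3$ and $|\zeta_h'|\le2$ on $[-2,2]$.
Hence $\|E_\beta\|_{C^1(K)}=O((1+|\beta|)3^{|\beta|})$ for all $\beta$.

We first approximate $U_k$ without the condition $\sum_ic_i=0$. Define
\[
\Phi(w)=e^{\sigma\sum_iu_i^2}U_k(u),\qquad u_i=h^{-1}\log(1+hw_i).
\]
For large $k$, this function is holomorphic near the polydisc $\{|w_i|\le6\}$, on which $|u_i|\le7$.
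Thus $|\Phi|=O(e^{14\pi k})$ there.
By Cauchy's estimates, its Taylor coefficients satisfy $|\Phi_\beta|=O(e^{14\pi k}6^{-|\beta|})$, and they are real.
Substituting $w_i=\zeta_h(u_i)$ gives $U_k=\sum_\beta\Phi_\beta E_\beta$ on $K$.
The truncation $g_0=\sum_{|\beta|\le m}\Phi_\beta E_\beta$ has mass at most $e^{O(k)}m^m$, and
\[
\|g_0-U_k\|_{C^1(K)}=O\Bigl(e^{14\pi k}\sum_{r>m}(r+1)^d2^{-r}\Bigr)
=O\bigl(e^{14\pi k}(2/3)^m\bigr)=O(e^{-4k}).
\]

We next correct the sum of the coefficients. Let
\[
E(u)=e^{-\sigma\|u\|^2}\zeta_{h/4}(u_1)^{4m}.
\]
By the first paragraph with $4m$ in place of $m$, this is a sum of Gaussians centered in $[0,1]^d$.
Its mass is at most $e^{O(k)}m^{4m}$, and $\|E\|_{C^1(K)}\le e^{O(k)}$.
Every $\psi_z$ has integral $(\pi/\sigma)^{d/2}$.
Since $E\ge0$ and $\zeta_{h/4}(s)\ge s$ for $s\ge0$, the coefficients of $E$ sum to
\[
\Bigl(\frac\sigma\pi\Bigr)^{d/2}\int_{\R^d}E
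\ge\sqrt{\frac\sigma\pi}\int_0^\infty s^{4m}e^{-\sigma s^2}\,ds
=\frac{(4m-1)!!}{2(2\sigma)^{2m}}\ge e^{-O(k)}m^{2m}.
\]
So the coefficients of $g=g_0-\lambda E$ sum to zero for some $\lambda$ with $|\lambda|\le e^{O(k)}m^{-m}$.
For large $k$, the error of $g$ is at most $O(e^{-4k})+e^{O(k)}m^{-m}<e^{-k}$, and its mass is at most $e^{O(k)}m^{3m}\le k^{400k}$.
\end{proof}

\end{document}
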